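\documentclass[11pt,a4paper]{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{On Sharp Plotkin and Johnson Bounds for Codes over Rings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The overweight on a finite ring takes the value $1$ on units and $2$ on non-zero non-units. Gassner, Greferath, Rosenthal and Weger proved a Plotkin bound for this weight over local rings, and a Johnson bound for the homogeneous weight over Frobenius rings. We strengthen both results, for codes that need not be linear.

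For the overweight we give a Plotkin bound over every finite ring, which is attained for every code size at suitable lengths. We then prove a Johnson bound and show that its radius is optimal. This covers all finite rings and all relative distances up to the Plotkin constant, except that over $\F_3^m$ with $m\geq3$ we reach only the relative distance $2-3\cdot2^{-m}$. For the homogeneous weight on a finite Frobenius ring $R$, we reduce the list size from quadratic in the length $n$ to at most $|R|n$, up to and including the Johnson radius.
\end{abstract}

\maketitle

\section{Introduction}

The description of the Kerdock and Preparata codes by means of $\Z_4$-linear codes \cite{hamm} showed that a ring alphabet should come with a weight that reflects its structure. Over $\Z_4$ this is the Lee weight. Its most studied extension to other rings is the homogeneous weight of Constantinescu and Heise \cite{heise}, for which Greferath and O'Sullivan \cite{gos} established Plotkin and Elias bounds. Optimal codes for this weight over chain rings were recently studied in \cite{pw}.

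A second extension is the \emph{overweight} of Gassner, Greferath, Rosenthal and Weger \cite{ggrw}. They proved a Plotkin bound for it over local rings, and in the same paper a Johnson bound for the homogeneous weight. This left open a Plotkin bound for the overweight over non-local rings, as well as a Johnson bound for the overweight, and we have found neither in the later literature. Johnson-type bounds for a different three-valued weight, the subfield weight, appear in \cite{kpsw}.

Such bounds rest on maximizing the average distance between two random letters. If the distance is a squared Euclidean distance, as in the homogeneous case, then this is a concave problem; see Dalai \cite{dalai} for a general treatment. For the overweight the problem is in general not concave, and the familiar formula for the Johnson radius turns out to be false.

In this paper we approach the problem by averaging over random sets of ring elements whose differences are units. This first gives a Plotkin bound over all finite rings that is attained for every code size at suitable lengths (Theorem \ref{plotkin}). It improves the bound of \cite{ggrw} even over local rings. Our main result is Theorem \ref{johnson}, a Johnson bound for the overweight with an explicit radius. Lists are bounded below this radius and have at most linear size at it, while beyond it they can be exponentially large for codes that need not be linear. For instance, over a local ring with maximal ideal $J\neq0$, the relative radius at relative distance $0<\delta\leq 2-2/|J|$ is
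$$\frac{|J|}{2}\left(1-\sqrt{1-\frac{2\delta}{|J|}}\right).$$
The theorem determines the radius for every finite ring and every relative distance up to the Plotkin constant, with one exception: over the product rings $\F_3^m$, $m\geq3$, it does so only for $\delta\leq2-3\cdot2^{-m}$. An Elias--Bassalygo bound follows in the same range.

In the last section we return to the homogeneous weight of average value $\gamma$ on a Frobenius ring $R$. For codes of length $n$ and minimum distance $d$, we replace the list size $d\gamma n$ of \cite{ggrw} by at most $|R|n$, and we include the Johnson radius itself (Theorem \ref{homjohnson}).

\section{Preliminaries}

All rings are finite with $1\neq0$. We write $R^\times$ for the group of units of a ring $R$ and $J$ for its Jacobson radical. A \emph{code} is any subset $C\subseteq R^n$ with at least two elements. Weights are extended additively from $R$ to $R^n$, and the distance between two words is the weight of their difference.

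\begin{definition}
The \emph{overweight} $W$ is given by $W(0)=0$, by $W(x)=1$ for $x\in R^\times$, and by $W(x)=2$ for all other $x\in R$. Its distance is denoted by $D$. On a Frobenius ring, the \emph{homogeneous weight} $wt$ of average value $\gamma>0$ is the function with $wt(0)=0$ that depends only on $Rx$ and has average $\gamma$ on each non-zero left ideal.
\end{definition}

\begin{definition}
A code $C\subseteq R^n$ is \emph{$(\rho,L)$-list decodable} for a given weight if no closed ball of radius $\rho n$ contains more than $L$ codewords.
\end{definition}

The two results to be improved read as follows.

\begin{theorem}[{\cite[Theorems 20 and 26]{ggrw}}]\label{old}
Let $C\subseteq R^n$ be a code.
\begin{itemize}
\item[i)] Let $R$ be local with $J\neq0$, and put $\eta=2-2/|J|$. If $C$ has minimum overweight distance $d>n\eta$, then $|C|\leq d/(d-n\eta)$.
\item[ii)] Let $R$ be Frobenius, let $C$ have minimum homogeneous distance $d$, and let $\rho\leq\gamma$. If $\gamma n(d-\gamma n)\geq1$ or $\rho\leq\gamma-\sqrt{(\gamma-d/n)\gamma+1/n^2}$, then $C$ is $(\rho,d\gamma n)$-list decodable.
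\end{itemize}
\end{theorem}

Our bounds use three parameters of the ring.

\begin{definition}
Write $R/J\cong\prod_i M_{r_i}(\F_{q_i})$. We set
$$\omega=\min_i q_i^{r_i},\qquad \alpha=\frac{|R|}{\omega},\qquad \tau=\frac{|R^\times|}{\omega-1}.$$
A subset of $R$ is a \emph{clique} if any two distinct elements of it differ by a unit.
\end{definition}

These are the cliques of the unitary Cayley graph of $R$. The next lemma uses standard constructions for this graph; compare \cite{km}.

\begin{lemma}\label{structure}
\leavevmode
\begin{itemize}
\item[i)] There is a clique of size $\omega$, and a clique consisting of $\omega-1$ units.
\item[ii)] There is a proper left ideal $I$ of size $\alpha$ such that $1+I$ contains exactly $\tau$ units.
\end{itemize}
In particular, $\tau$ is an integer with $1\leq\tau\leq\alpha$. If $R$ is local, then $\tau=\alpha=|J|$.
\end{lemma}

\begin{proof}
An element is a unit if and only if it is one modulo $J$. Each factor $M_{r_i}(\F_{q_i})$ contains a field of order $q_i^{r_i}$, hence a clique of size $\omega$. Number the elements of these cliques, combine elements with the same number, and lift to $R$. This gives a clique of size $\omega$. Translating it so that it contains $0$, and deleting $0$, proves i).

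Let $V$ be the module of column vectors of a factor with $q_i^{r_i}=\omega$, and let $I$ be the annihilator of some $v\in V\setminus\{0\}$. Then $|I|=\alpha$ and $1+I=\{x\mid xv=v\}$. As $R^\times$ is transitive on $V\setminus\{0\}$, the stabilizer of $v$ has order $\tau$. For local rings we have $\omega=|R/J|$, which gives the last claim.
\end{proof}

We also need two standard tools, whose proofs we include. The first is a variant of Rankin's bound \cite{rankin}.

\begin{lemma}\label{obtuse}
Let $v_1,\dots,v_L\in\RR^m$ be non-zero, with $\langle v_i,v_j\rangle\leq0$ for $i\neq j$. Suppose that every non-trivial linear relation among them with non-negative coefficients involves at least $h\geq2$ vectors. Then $L\leq mh/(h-1)$. In particular, we always have $L\leq2m$.
\end{lemma}

\begin{proof}
Join $i$ and $j$ if $\langle v_i,v_j\rangle<0$. Different components of this graph span orthogonal subspaces. Let $\sum\lambda_iv_i=0$ be a non-trivial relation within a component of size $g$. Since $\|\sum|\lambda_i|v_i\|^2\leq\|\sum\lambda_iv_i\|^2$, we get $\sum|\lambda_i|v_i=0$. Taking inner products, we see that no $j$ with $\lambda_j=0$ is joined to an $i$ with $\lambda_i\neq0$. Hence none of the $g$ coefficients vanishes, so the space of relations is one-dimensional, and moreover $g\geq h$. Thus every component of size $g$ spans a space of dimension at least $g(h-1)/h$. Summing over the components gives the claim.
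\end{proof}

The second is the random construction used for the Hamming metric in \cite{grs}.

\begin{lemma}\label{random}
Let $w$ be $W$ or $wt$, and let $P$ be a probability distribution on $R$ with
$$\sum_x w(x)P(x)=\rho>0\quad\text{and}\quad\sum_{x,y}w(x-y)P(x)P(y)>\delta>0.$$
Then there is an $\varepsilon>0$ such that, for all large $n$, the ball of radius $\rho n$ around $0$ contains a code of minimum distance at least $\delta n$ and size at least $2^{\varepsilon n}$.
\end{lemma}

\begin{proof}
After mixing $P$ with a small mass at $0$, the first sum is less than $\rho$ and the second still exceeds $\delta$. Draw $M=\lceil2^{\varepsilon n}\rceil$ words with independent entries from this distribution. By Hoeffding's inequality there is a $\kappa>0$, independent of $n$ and $\varepsilon$, such that a given word lies outside the ball, or a given pair has distance below $\delta n$, each with probability at most $2^{-\kappa n}$. For $\varepsilon=\kappa/3$ and large $n$ we have $M^22^{-\kappa n}<1$.
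\end{proof}

\section{Bounds for the Overweight}

For $\mu\in\RR^R$ and $X\subseteq R$ we write $\mu(X)=\sum_{x\in X}\mu(x)$. We use the following linear forms in $\mu$:
$$t=\mu(R),\qquad p=\mu(0),\qquad b=\mu(R^\times),\qquad a=t-p-b,\qquad w=b+2a.$$
Thus $w=\sum_xW(x)\mu(x)$. With sums over ordered pairs, we also define the quadratic forms
$$A(\mu)=\sum_{x-y\in R^\times}\mu(x)\mu(y),\qquad K(\mu)=\|\mu\|^2+\frac{A(\mu)}2,\qquad H(\mu)=\|\mu\|^2+\frac{A(\mu)}\tau,$$
where $\|\mu\|^2=\sum_x\mu(x)^2$. The quantity to be bounded is
\begin{equation}\label{Q}
Q(\mu)=\sum_{x,y\in R}W(x-y)\mu(x)\mu(y)=2t^2-2K(\mu).
\end{equation}

\subsection{A Plotkin Bound}

For positive integers $s$ and $M=ks+j$ with $0\leq j<s$, put
$$\varphi_s(M)=j(k+1)^2+(s-j)k^2=\frac{M^2+j(s-j)}{s}.$$
This is the least possible sum of squares of $s$ integers with sum $M$.

\begin{lemma}\label{hoffman}
For all $\mu\in\RR^R$ we have $H(\mu)\geq t^2/\alpha$, with equality for constant $\mu$. If $\mu$ is integer-valued and $t=M>0$, then $H(\mu)\geq\varphi_\alpha(M)$.
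\end{lemma}

\begin{proof}
Fix a clique $S$ of size $\omega$, and let $X=z+uS$, where $z\in R$ and $u\in R^\times$ are uniform and independent. Each element of $R$ lies in the clique $X$ with probability $1/\alpha$. Two elements that differ by a unit both lie in $X$ with probability $\omega(\omega-1)/(|R||R^\times|)=1/(\alpha\tau)$. Hence
$$\E\,\mu(X)=t/\alpha\qquad\text{and}\qquad\E\,\mu(X)^2=H(\mu)/\alpha.$$
The first claim follows by considering the variance of $\mu(X)$. For the second, let $M=k\alpha+j$ with $0\leq j<\alpha$. Since $(\mu(X)-k)(\mu(X)-k-1)\geq0$, we get $H(\mu)\geq(2k+1)M-\alpha k(k+1)=\varphi_\alpha(M)$.
\end{proof}

We set $\alpha'=\alpha$ if $\tau\geq2$ and $\alpha'=|R|$ if $\tau=1$, and we call
$$\eta=2-\frac1\alpha-\frac1{\alpha'}$$
the \emph{Plotkin constant} of $R$. For local rings with $J\neq0$ it agrees with the constant in Theorem \ref{old}.

\begin{theorem}[Plotkin bound for the overweight]\label{plotkin}
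Let $R$ be any finite ring, and let $C\subseteq R^n$ be a code of size $M$ and minimum overweight distance $d$. Then
\begin{equation}\label{plot}
M(M-1)d\;\leq\; n\bigl(2M^2-\varphi_\alpha(M)-\varphi_{\alpha'}(M)\bigr).
\end{equation}
In particular, $M\leq d/(d-n\eta)$ if $d>n\eta$. For every $R$ and every $M\geq2$, there are codes of infinitely many lengths that attain \eqref{plot}.
\end{theorem}

\begin{proof}
Let $\mu_i(x)$ be the number of codewords with entry $x$ in position $i$. Then
$$M(M-1)d\leq\sum_{x,y\in C}D(x,y)=\sum_{i=1}^nQ(\mu_i).$$
If $\tau\geq2$, then $2K(\mu_i)\geq2H(\mu_i)$. If $\tau=1$, then $2K(\mu_i)=H(\mu_i)+\|\mu_i\|^2$. In both cases Lemma \ref{hoffman} gives
\begin{equation}\label{column}
2K(\mu_i)\geq\varphi_\alpha(M)+\varphi_{\alpha'}(M),
\end{equation}
and \eqref{plot} follows from \eqref{Q}. The second claim uses $\varphi_s(M)\geq M^2/s$.

Next we find a column of length $M$ with equality in \eqref{column}. If $\tau\geq2$, we run cyclically through the ideal $I$ of Lemma \ref{structure}, in which no two elements differ by a unit. If $\tau=1$, each element differs by a unit from exactly $\omega-1$ others and lies in a clique of size $\omega$. So $R$ splits into $\alpha$ cliques $S_0,\dots,S_{\alpha-1}$ of size $\omega$, and $H(\mu)=\sum_k\mu(S_k)^2$. We list $R$ with the $j$th element in $S_{j\bmod\alpha}$ and run cyclically through this list. The resulting column is balanced both on the elements and on the cliques.

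The column is not constant, so the rows of the matrix formed by all its $M!$ permutations are an equidistant code of size $M$. This code and its repetitions attain \eqref{plot}.
\end{proof}

\begin{remark}
For $\tau\geq2$, inequality \eqref{plot} is the integer form of the classical Plotkin bound for $\alpha$ letters and Hamming distance $d/2$. Over a local ring with $J\neq0$, it is strictly stronger than the inequality $M(M-1)d\leq n\eta M^2$ of \cite{ggrw} whenever $|J|$ does not divide $M$. For $R=\Z_8$, $n=4$ and $d=7$, it excludes six codewords, whereas Theorem \ref{old} allows seven.
\end{remark}

\subsection{An Inequality on the Units}

For quadratic forms $f,g$ on $\RR^R$, we write $f\succeq g$ if the matrix of $f-g$ is the sum of a positive semidefinite matrix and a symmetric matrix with non-negative entries. This relation is transitive and is preserved by sums and non-negative multiples. It holds whenever $f\geq g$ on all of $\RR^R$. We denote by $\mu^\times$ and $\mu'$ the restrictions of $\mu$ to $R^\times$ and to $R\setminus\{0\}$, extended by zero.

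The next proposition is the main ring-theoretic step. It implies that a set of units, no two of which differ by a unit, has at most $\tau$ elements. For matrix rings this consequence is an Erd\H{o}s--Ko--Rado bound \cite{gw}. From such a bound the Motzkin--Straus theorem \cite{ms} yields $\|\mu^\times\|^2+A(\mu^\times)\geq b^2/\tau$ for $\mu\geq0$. We need the same estimate with only half of $A$.

\begin{proposition}\label{units}
Let $\tau\geq3$. If $R$ is not isomorphic to a power of $\F_3$, then $K(\mu^\times)\succeq b^2/\tau$. If $R\cong\F_3^m$, then $K(\mu^\times)\succeq3b^2/(4\tau)$.
\end{proposition}

\begin{proof}
In $\F_3^m$ two units differ by a unit exactly when they are negatives of each other. There are $\tau$ such pairs, and the claim follows from $x^2+xy+y^2\geq\frac34(x+y)^2$ and the Cauchy--Schwarz inequality.

For the other rings, consider a random clique $Y$ of $\omega-1$ units and a uniform element $z$ of $Y$, and put $\pi(g)=\Pr[gz\in Y]$ for $g\in R^\times$. Let $X=Yu$, with an independent uniform unit $u$. For all units $x,g$ we have
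\begin{equation}\label{pairs}
\Pr[x\in X]=\frac1\tau,\qquad\Pr[x\in X\text{ and }gx\in X]=\frac{\pi(g)}\tau.
\end{equation}
It suffices to choose the distribution of $Y$ so that
\begin{equation}\label{half}
\pi(g)\leq\tfrac12\qquad\text{for all units }g\neq1.
\end{equation}
Indeed, $X$ is a clique, so comparing coefficients then gives $K(\mu^\times)\succeq\tau\,\E\,\mu(X)^2$. The latter form is at least $\tau(\E\,\mu(X))^2=b^2/\tau$ everywhere. If $\omega=2$, we take $Y=\{1\}$. For $\omega\geq3$ we distinguish four cases.

\smallskip
\emph{Case 1: $J\neq0$.} Take a clique of units $y_1,\dots,y_{\omega-1}$ and add to its members independent uniform elements $j_i\in J$. Condition on $i$ and on $z=y_i+j_i$. The element $gz\neq z$ is congruent modulo $J$ to at most one $y_l$ with $l\neq i$, so it lies in $Y$ with probability at most $1/|J|$.

\smallskip
\emph{Case 2: $J=0$ and $\omega=3$.} Let $E$ be the set of units $h$ for which $1-h$ is a unit. The subfields of the factors of $R$ show that $|E|\geq\prod_i(q_i^{r_i}-2)$. This is at least $2$, because $R$ is not a power of $\F_3$. For $Y=\{1,h\}$ with $h$ uniform in $E$, we get $\pi(g)=\frac12(\Pr[h=g]+\Pr[h=g^{-1}])\leq1/|E|$.

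\smallskip
\emph{Case 3: $J=0$, $\omega\geq4$ and $R=R'\times R''$.} By Lemma \ref{structure}, the two factors contain cliques $\{y'_i\}$ and $\{y''_i\}$ of $\omega-1$ units each. Let $Y=\{(y'_i,y''_{\psi(i)})\}$ for a uniform permutation $\psi$. Condition on $z=(y'_i,y''_{\psi(i)})$. For $gz$ to lie in $Y$, the permutation must take a prescribed value at a prescribed index $l\neq i$. This has probability at most $1/(\omega-2)$.

\smallskip
\emph{Case 4: $R=M_r(\F_q)$.} As $\tau\geq3$, we have $r\geq2$ and $(r,q)\neq(2,2)$. We use a spread set of Andr\'e \cite{andre}. View $R$ as the ring of $\F_q$-linear maps of $\F_{q^r}$, and let $N$ be the norm to $\F_q$. Choose $\Lambda\subseteq\F_q^\times$ of size $\lfloor(q-1)/2\rfloor$, and put $E_1=N^{-1}(\Lambda)$ and $E_2=\F_{q^r}^\times\setminus E_1$. For $e\in\F_{q^r}$ define
$$T_e(x)=\begin{cases}ex^q&\text{if }e\in E_1,\\ ex&\text{otherwise.}\end{cases}$$
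If $T_e(x)=T_f(x)$ with $x\neq0$, then $N(e)=N(f)$, so both maps are of the same type and $e=f$. Hence $S=\{T_e\}$ is a clique of size $\omega=q^r$.

Choose distinct $s_0,s_1\in S$ uniformly, and an independent uniform unit $h$. Let $Y=h(S-s_0)h^{-1}\setminus\{0\}$ and $z=h(s_1-s_0)h^{-1}$. Then
$$\pi(g)=\Pr[g\in Z],\qquad\text{where } Z=h(S-s_0)(s_1-s_0)^{-1}h^{-1},$$
and we use this formula to define $\pi$ on all of $R$. The function $\pi$ is invariant under conjugation. Exchanging $s_0$ and $s_1$ replaces $Z$ by $1-Z$, so $\pi(1-g)=\pi(g)$. For units, \eqref{pairs} gives $\pi(g^{-1})=\pi(g)$. Finally, since $Z$ is a clique,
\begin{equation}\label{twin}
\pi(g)\leq\tfrac12\quad\text{if }\pi(g')=\pi(g)\text{ for some }g'\neq g\text{ with }g-g'\text{ singular.}
\end{equation}
We now verify \eqref{half}.

\emph{(a) $g$ is a scalar.} Then $q\geq3$. Write $s_0=T_{e_0}$ and $s_1=T_{e_1}$, and let $e_2=(1-g)e_0+ge_1$. If $g\in Z$, then $(1-g)s_0+gs_1$ lies in $S$, and evaluation at $1$ shows that
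$$(1-g)T_{e_0}+gT_{e_1}-T_{e_2}=0.$$
In this event the triple $e_0,e_1,e_2$ cannot meet both $E_1$ and $E_2$. Otherwise one of these sets would contain exactly one of its members, contradicting the linear independence of the maps $x$ and $x^q$ over $\F_{q^r}$. Each of the three pairs in the triple is a uniform pair of distinct elements, and at most two of the pairs can meet both $E_1$ and $E_2$. Since $|E_1|/(\omega-1)\in[\frac13,\frac12]$ and $\omega\geq9$, we obtain
$$1-\pi(g)\geq\frac32\cdot\frac{2|E_1||E_2|}{\omega(\omega-1)}\geq3\cdot\frac29\cdot\frac89>\frac12.$$

\emph{(b) $g$ is not a scalar and $r\geq3$.} Some elementary transvection $k$ does not commute with $g$. As $k-1$ has rank $1$, the matrix $g-kgk^{-1}=(gk-kg)k^{-1}$ has rank $1$ or $2$, and \eqref{twin} applies.

\emph{(c) $g$ is not a scalar and $r=2$.} Non-scalar $2\times2$ matrices are conjugate to their companion matrices, and all companion matrices have the same first column. By \eqref{twin} we are therefore done unless $g$ is conjugate to both $1-g$ and $g^{-1}$. In that case $\det(1-g)=\det g$ gives $\operatorname{tr}g=1$, and then $\operatorname{tr}g^{-1}=\operatorname{tr}g$ gives $\det g=1$.

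For $q\in\{3,4\}$ the polynomial $x^2-x+1$ splits over $\F_q$. Then $g$ is conjugate to upper triangular matrices with a fixed diagonal and any non-zero corner entry, so \eqref{twin} applies again.

Let $q\geq5$. The centralizer of $g$ is $\F_q[g]^\times$, so $g$ has at least $q^2-q$ conjugates. We claim that $Z$ always contains at most $q+3$ of them, which gives $\pi(g)\leq(q+3)/(q^2-q)<\frac12$. If $(s-s_0)(s_1-s_0)^{-1}$ is conjugate to $g$, then $\det(s-s_0)$ and $\det(s-s_1)$ are determined by $g,s_0,s_1$. The map $ex+fx^q$ has determinant $N(e)-N(f)$. Write $s_i(x)=e_ix+f_ix^q$. For $s(x)=ex$, the values $N(e-e_0)$ and $N(e-e_1)$ are thus prescribed. This leaves at most $q+1$ choices for $e$. If $e_0\neq e_1$ it leaves at most two, because the norm and the trace of $(e-e_0)/(e_1-e_0)$ are then determined. The same holds for $s(x)=fx^q$, with $f_0,f_1$ in place of $e_0,e_1$. Since $(e_0,f_0)\neq(e_1,f_1)$, the claim follows.
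\end{proof}

We now interpolate between Lemma \ref{hoffman} and Proposition \ref{units}.

\begin{lemma}\label{split}
Let $\tau\geq3$, and assume that $R$ is not isomorphic to a power of $\F_3$. For every $c\in[0,1]$ and every linear form $\xi$ in $\mu$, we have
$$K(\mu')\succeq\frac{(1-c^2)b^2}{\tau}+\frac{(a+cb+\xi)^2}{\alpha}-\xi^2-\frac{2cb\xi}{\tau}.$$
\end{lemma}

\begin{proof}
Let $\nu$ arise from $\mu'$ by multiplying the values on units by $c$. The matrix of $K(\mu')-(1-c^2)K(\mu^\times)-H(\nu)$ vanishes except at pairs of non-zero elements that differ by a unit. There its entry is $c^2(\frac12-\frac1\tau)$, $\frac12-\frac c\tau$ or $\frac12-\frac1\tau$, according as the pair contains two, one or no units. Thus
$$K(\mu')\succeq(1-c^2)K(\mu^\times)+H(\nu).$$
We apply Proposition \ref{units} to the first term. For the second, we apply Lemma \ref{hoffman} to the function that equals $\xi$ at $0$ and agrees with $\nu$ elsewhere. It gives $H(\nu)+\xi^2+2cb\xi/\tau\geq(a+cb+\xi)^2/\alpha$ for all real $\mu$.
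\end{proof}

\subsection{A Johnson Bound}

We call $R$ \emph{exceptional} if $R\cong\F_3^m$ with $m\geq3$. These are exactly the powers of $\F_3$ with $\tau\geq3$, and they have $\tau=2^{m-1}$.

\begin{definition}\label{Phi}
Let $\sigma,\rho_1,\rho_2$ be given by the following table.
$$\renewcommand{\arraystretch}{1.3}
\begin{array}{l|ccc}
&\sigma&\rho_1&\rho_2\\\hline
\tau\leq2&2\eta&\eta&\eta\\
\tau=3&4\alpha/(\alpha+1)&2\alpha/(\alpha+3)&2-\tau/\alpha\\
\tau\geq4,\ R\text{ not exceptional}&\tau&1&2-\tau/\alpha\\
R\text{ exceptional}&4\tau/3&1&1
\end{array}$$
We define $\Phi:[0,\rho_2]\to\RR$ by
$$\Phi(\rho)=\begin{cases}
2\rho-\dfrac{2\rho^2}{\sigma}&\text{if }0\leq\rho\leq\rho_1,\\[2ex]
2-\dfrac{2(2-\rho)^2}{\tau}-\dfrac{2(\rho-1)^2}{\alpha-\tau}&\text{if }\rho_1<\rho\leq\rho_2.
\end{cases}$$
\end{definition}

The second range is non-empty only if $3\leq\tau<\alpha$ and $R$ is not exceptional. The two expressions then agree at $\rho_1$, with value $2\alpha(\alpha+5)/(\alpha+3)^2$ for $\tau=3$ and $2-2/\tau$ for $\tau\geq4$. Their vertices lie at $\sigma/2\geq\rho_1$ and at $\rho_2$, respectively. So $\Phi$ is continuous and strictly increasing. We have $\Phi(\rho_2)=\eta$ unless $R$ is exceptional, in which case $\Phi(\rho_2)=2-3\cdot2^{-m}$.

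We first show that $\Phi$ is attained as an average distance.

\begin{lemma}\label{attain}
For $0\leq\rho\leq\rho_2$ there is a probability distribution $P_\rho$ on $R$ with mean overweight $\rho$ and $Q(P_\rho)=\Phi(\rho)$.
\end{lemma}

\begin{proof}
Suppose first that $\rho_1\leq\rho\leq\rho_2$. If $\tau\leq2$, we take the uniform distribution on $R$. Its mean weight equals its value of $Q$, which is $\eta$ by Lemma \ref{hoffman}. If $R$ is exceptional, we take the uniform distribution on $R^\times$, for which $Q=2-3/(2\tau)$. Otherwise we spread the mass $2-\rho$ evenly over the $\tau$ units of $1+I$, and the remaining mass $\rho-1$, if any, evenly over its $\alpha-\tau$ non-units. Then $A(P_\rho)=0$, and $Q(P_\rho)=2-2\|P_\rho\|^2=\Phi(\rho)$.

For $\rho=\theta\rho_1$ with $0\leq\theta<1$, we add the mass $1-\theta$ at $0$ to $\theta P_{\rho_1}$. This gives $Q=2\theta(1-\theta)\rho_1+\theta^2\Phi(\rho_1)=2\rho-2\rho^2/\sigma$.
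\end{proof}

The matching upper bound holds in a linearized form, which can be summed over the coordinates of a code.

\begin{proposition}\label{key}
For $0<\rho\leq\rho_2$ there is a $\lambda\geq0$ with $\lambda\rho<\Phi(\rho)$ such that
$$\Phi(\rho)t^2+\lambda t(w-\rho t)\succeq Q(\mu).$$
\end{proposition}

\begin{proof}
We will use the identity $K(\mu)=p^2+pb+K(\mu')$.

\smallskip
\emph{The range $\rho\leq\rho_1$.} We claim that
\begin{equation}\label{first}
2tw-2w^2/\sigma\succeq Q(\mu).
\end{equation}
Since $w^2\succeq2\rho tw-\rho^2t^2$, this gives the assertion with $\lambda=2-4\rho/\sigma\geq0$, for which $\Phi(\rho)-\lambda\rho=2\rho^2/\sigma>0$.

If $\tau\leq2$, then $2K$ equals $2H$ or $H+\|\mu\|^2$, so $\eta t^2-Q$ is positive semidefinite by Lemma \ref{hoffman}. The Cauchy--Schwarz inequality for this form, applied to $\mu$ and the unit mass at $0$, reads $(\eta t-w)^2\leq\eta(\eta t^2-Q(\mu))$. This proves \eqref{first}.

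Let $\tau\geq3$. We have $t(t-w)=p^2+pb-a(a+b)$ and $w^2=b^2+4a(a+b)$. By \eqref{Q}, the claim is therefore equivalent to
$$K(\mu')+a(a+b)\succeq w^2/\sigma.$$
If $\tau\geq4$, then $K(\mu')\succeq K(\mu^\times)\succeq b^2/\sigma$ by Proposition \ref{units}, and $a(a+b)\succeq4a(a+b)/\sigma$ because $\sigma\geq4$. If $\tau=3$, then Lemma \ref{split} with $c=\frac12$ and $\xi=0$ gives $K(\mu')\succeq b^2/4+w^2/(4\alpha)$. Adding $a(a+b)$ to the right-hand side yields $w^2/4+w^2/(4\alpha)=w^2/\sigma$.

\smallskip
\emph{The range $\rho_1<\rho\leq\rho_2$.} Put
$$\theta_1=\frac{2-\rho}{\tau},\qquad\theta_0=\frac{\rho-1}{\alpha-\tau},\qquad c=\frac{\theta_0}{\theta_1}.$$
The number $c$ increases with $\rho$ and equals $1$ at $\rho_2$. At $\rho_1$ it equals $\frac12$ if $\tau=3$, and $0$ if $\tau\geq4$. Hence
\begin{equation}\label{c}
0\leq c\leq1,\qquad\tau\geq2(2-c),\qquad\tau(1+c)\geq4.
\end{equation}
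Define the number $G$ and the linear form $\ell$ by
\begin{align*}
G&=(2-\rho)\theta_1+(\rho-1)\theta_0=\alpha\theta_0^2+\tau(1-c^2)\theta_1^2,\\
\ell&=\theta_1b+\theta_0a+(2\theta_1-\theta_0)p=Gt-(\theta_1-\theta_0)(w-\rho t),
\end{align*}
so that $\Phi(\rho)=2-2G$. Let $\beta=b-\tau\theta_1t$. We apply Lemma \ref{split} with $\xi=-c\beta/\tau$, together with
$$(a+cb+\xi)^2/\alpha\succeq2\theta_0t(a+cb+\xi)-\alpha\theta_0^2t^2.$$
Collecting terms, and then substituting $\xi$ and $\theta_1t=(b-\beta)/\tau$, we obtain
\begin{align*}
K(\mu)-2t\ell+Gt^2
&\succeq p^2+pb+\frac{1-c^2}{\tau}\beta^2-\xi^2-\frac{2c\beta\xi}{\tau}-2(2-c)\theta_1tp\\
&=\Bigl(p+\frac{2-c}{\tau}\beta\Bigr)^2+\Bigl(1-\frac{2(2-c)}{\tau}\Bigr)pb\\
&\qquad+\frac{(1-c)(\tau(1+c)-4)}{\tau^2}\beta^2.
\end{align*}
By \eqref{c}, the last expression is $\succeq0$. With $\lambda=4(\theta_1-\theta_0)\geq0$, it follows from \eqref{Q} that
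$$\Phi(\rho)t^2+\lambda t(w-\rho t)=2t^2-4t\ell+2Gt^2\succeq Q(\mu).$$
Finally, $\lambda\rho=\frac{4(1-c)}{\tau}\rho(2-\rho)\leq1$, while $G\leq\theta_1\leq\frac13$ gives $\Phi(\rho)\geq\frac43$.
\end{proof}

We can now prove the main result.

\begin{theorem}[Johnson bound for the overweight]\label{johnson}
Let $R$ be any finite ring, let $\Phi$ and $\rho_2$ be as in Definition \ref{Phi}, and let $0<\rho\leq\rho_2$.
\begin{itemize}
\item[i)] Every code $C\subseteq R^n$ of minimum overweight distance $d\geq n\Phi(\rho)$ is $(\rho,2|R|n)$-list decodable. If $d>n\Phi(\rho)$, then it is also $\bigl(\rho,\frac{d}{d-n\Phi(\rho)}\bigr)$-list decodable.
\item[ii)] If $0<\delta<\Phi(\rho)$, then there is an $\varepsilon>0$ such that, for all large $n$, some code in $R^n$ of minimum overweight distance at least $\delta n$ has at least $2^{\varepsilon n}$ words in a ball of radius $\rho n$.
\end{itemize}
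\end{theorem}

\begin{proof}
By Proposition \ref{key}, the matrix with entries
$$B(x,y)=\Phi(\rho)-\lambda\rho+\tfrac\lambda2\bigl(W(x)+W(y)\bigr)-W(x-y),\qquad x,y\in R,$$
is the sum of a positive semidefinite and a non-negative matrix. We may move the diagonal of the second summand into the first. So there are vectors $v(x)\in\RR^{|R|}$ with $\langle v(x),v(y)\rangle\leq B(x,y)$ and $\|v(x)\|^2=B(x,x)>0$. For $x\in R^n$, put $V(x)=(v(x_1),\dots,v(x_n))$.

Suppose that $L$ codewords lie in a ball of radius $\rho n$, whose center we may take to be $0$. For any two of them, equal or not,
$$\langle V(x),V(y)\rangle\leq n\Phi(\rho)-D(x,y).$$
If $d\geq n\Phi(\rho)$, then Lemma \ref{obtuse} gives $L\leq2|R|n$. Moreover, summing over all pairs of these codewords gives
$$0\leq\Bigl\|\sum_xV(x)\Bigr\|^2\leq L^2n\Phi(\rho)-L(L-1)d,$$
and so $L(d-n\Phi(\rho))\leq d$. This proves i). Part ii) follows from Lemmas \ref{random} and \ref{attain}.
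\end{proof}

\begin{remark}
The theorem identifies $\Phi^{-1}(\delta)$ as the optimal relative radius for all $0<\delta\leq\Phi(\rho_2)$. For $\delta>\eta$ the whole code has bounded size by Theorem \ref{plotkin}. Thus the only case that we do not settle is $R\cong\F_3^m$ with $m\geq3$ and $2-3\cdot2^{-m}<\delta\leq2-2\cdot3^{1-m}$.
\end{remark}

\begin{remark}
For a local ring with $J\neq0$, we have $\sigma=|J|$ and $\rho_1=\rho_2=1$, which gives the formula in the introduction. Both ranges occur for $\Z_{10}$, where $\alpha=5$, $\tau=4$ and $\rho_2=\frac65$. The direct analogue of the Hamming and homogeneous conditions would be $d/n\geq2\rho-\rho^2/\eta$. It is correct for $\tau\leq2$. For every ring with $\tau\geq3$ we have $\sigma>2\eta$, so by part ii) this condition permits exponential lists for $0<\rho\leq\rho_1$.
\end{remark}

\subsection{An Elias--Bassalygo Bound}

Let $B_{e,D}(y)$ denote the closed overweight ball of radius $e$ around $y$. Its size does not depend on $y$ and is computed in \cite[Lemma 12]{ggrw}.

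\begin{corollary}
Let $0<\rho\leq\rho_2$, and let $C\subseteq R^n$ have minimum overweight distance $d\geq n\Phi(\rho)$. Then
$$|C|\leq\frac{2n|R|^{n+1}}{|B_{\rho n,D}(0)|}.$$
\end{corollary}

\begin{proof}
We have $|C|\,|B_{\rho n,D}(0)|=\sum_{y\in R^n}|C\cap B_{\rho n,D}(y)|$, and each term is at most $2|R|n$ by Theorem \ref{johnson}.
\end{proof}

Since $\Phi(\rho)<2\rho$, the radius $n\Phi^{-1}(d/n)$ exceeds the radius $(d-1)/2$ used in the sphere-packing bound of \cite{ggrw}.

\section{A Johnson Bound for the Homogeneous Weight}

In this section $R$ is a Frobenius ring. Our argument follows the geometric proof of the Johnson bound by Guruswami and Sudan \cite{gs}, which gives lists of linear size in the Hamming metric. For chain rings, lists of linear size can also be deduced from their result through the Gray isometry of \cite{gsch}. The cliques of Lemma \ref{structure} supply the constant below for all Frobenius rings.

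By Honold \cite{honold}, there is an additive character $\chi$ of $R$ whose kernel contains no non-zero left or right ideal, and
\begin{equation}\label{char}
1-\frac{wt(x)}{\gamma}=\frac1{|R^\times|}\sum_{u\in R^\times}\chi(xu)\qquad\text{for all }x\in R.
\end{equation}
The real matrix $(1-wt(x-y)/\gamma)_{x,y}$ is thus positive semidefinite of rank at most $|R^\times|$. We write it as the Gram matrix of unit vectors $f(x)\in\RR^{|R^\times|}$.

\begin{lemma}\label{support}
Let $0\leq s<1$, and let $P$ be a probability distribution on $R$ with $\sum_xP(x)f(x)=sf(0)$. Then the support of $P$ has at least $\omega$ elements.
\end{lemma}

\begin{proof}
By \eqref{char},
$$0=\Bigl\|\sum_xP(x)f(x)-sf(0)\Bigr\|^2=\frac1{|R^\times|}\sum_{u\in R^\times}\Bigl|\sum_xP(x)\chi(xu)-s\Bigr|^2.$$
Let $S$ be a clique of size $\omega$. The matrix $\bigl(\sum_xP(x)\chi(xy)\overline{\chi(xz)}\bigr)_{y,z\in S}$ therefore has diagonal entries $1$ and all other entries $s$, so its rank is $\omega$. It is also a sum of rank one matrices, one for each element of the support of $P$.
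\end{proof}

\begin{theorem}[Johnson bound for the homogeneous weight]\label{homjohnson}
Let $R$ be a finite Frobenius ring, let $0<\rho\leq\gamma$, and let $C\subseteq R^n$ be a code of minimum homogeneous distance
$$d\geq n\left(2\rho-\frac{\rho^2}{\gamma}\right).$$
Then $C$ is $(\rho,\omega\tau n)$-list decodable, where $\omega\tau\leq|R|$. If $d\geq\gamma n$, then even $|C|\leq\omega\tau n$.
\end{theorem}

\begin{proof}
Put $s=1-\rho/\gamma$, so that $d\geq\gamma n(1-s^2)$. For $x\in R^n$, let
$$V(x)=\bigl(f(x_i)-sf(0)\bigr)_{1\leq i\leq n}\in\RR^{n|R^\times|}.$$
These vectors are non-zero, as $s<1$. We may again assume that the ball is centered at $0$. For distinct codewords $x,y$ in it,
\begin{align*}
\langle V(x),V(y)\rangle&=n-\frac{wt(x-y)}\gamma-s\Bigl(2n-\frac{wt(x)+wt(y)}{\gamma}\Bigr)+s^2n\\
&\leq n-\frac d\gamma-s^2n\leq0.
\end{align*}
Consider a non-trivial relation among these vectors with non-negative coefficients, scaled to have sum $1$. Its first block gives a distribution as in Lemma \ref{support}, so it involves at least $\omega$ codewords. By Lemma \ref{obtuse}, the ball contains at most $n|R^\times|\omega/(\omega-1)=\omega\tau n$ codewords. Lemma \ref{structure} gives $\omega\tau\leq\omega\alpha=|R|$.

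If $d\geq\gamma n$, we take $s=0$. The weights of $x$ and $y$ then play no role, and the argument applies to all of $C$.
\end{proof}

\begin{remark}
For $\rho>0$, either condition in Theorem \ref{old} ii) implies the hypothesis above. This hypothesis cannot be relaxed to $d\geq\delta n$ for any fixed $\delta<2\rho-\rho^2/\gamma$. Indeed, put mass $s$ at $0$ and spread the mass $1-s$ uniformly over $R$. This distribution has mean weight $\rho$ and mean distance $\gamma(1-s^2)$, so Lemma \ref{random} applies.
\end{remark}

\begin{remark}
For local Frobenius rings, the constant $\omega\tau=|R|$ is optimal at $\rho=\gamma$. Consider the code of length $n=|R|^m$ formed by the $|R|n$ affine functions $x\mapsto a_0+\sum_ix_ia_i$ on $R^m$. A non-constant function is equidistributed on a coset of a non-zero left ideal, so it has weight $\gamma n$ by \eqref{char}. For $a_0\neq0$ we have $\sum_{u\in R^\times}\chi(a_0u)=-\sum_{j\in J}\chi(a_0j)\leq0$, so non-zero constant functions have weight at least $\gamma n$. The code thus has minimum distance $\gamma n$ and size $|R|n$, and more than $|R|(n-1)$ of its words lie in the ball of radius $\gamma n$ around $0$.
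\end{remark}

\end{document}
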